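# The Cost of Reliable Stopping for Strongly Pseudomonotone Equilibrium Problems with an Unknown Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial extragradient method of Rehman, Kumam, Argyros, Deebani and Kumam converges without knowing the Lipschitz-type constants or the modulus of strong pseudomonotonicity, but it stops only at an exact solution. We ask for a stopping criterion that is also free of these constants and guarantees an error of at most $\varepsilon$, except with probability $\delta\le 1/8$. For strongly monotone Lipschitz equations in a separable infinite-dimensional Hilbert space, a method with this guarantee stops with probability at most $\delta$ unless it evaluates the operator exactly at the solution. In $\mathbb R^d$ we construct such a criterion for all solvable strongly pseudomonotone Lipschitz-type problems that are convex and subdifferentiable in the second variable. Let $\kappa$ be the condition number, $R$ a bound on the initial error, and $\Lambda=\log(d/\delta)+\log_+(R/\varepsilon)$. Our algorithm uses $O(\kappa\Lambda+\kappa\log\kappa)$ evaluations, plus a logarithmic term for finding the stepsize. Our main result is a matching lower bound. If $\kappa\ge24$ and $d$ is large and at least $(\kappa\Lambda)^{24}$, then every randomized method needs $\Omega(\kappa\Lambda)$ evaluations in the worst case, even for affine operators with a known Lipschitz constant.

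**Keywords:** equilibrium problem; strongly pseudomonotone bifunction; extragradient method; stopping criterion; lower complexity bound; random matrices

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathbb E$, and $f$ is a real bifunction that vanishes on the diagonal. We consider the equilibrium problem of Blum and Oettli [1]:

$$\text{find } u^*\in C \text{ with } f(u^*,v)\ge 0 \text{ for every } v\in C. \tag{1}$$

The extragradient method for (1) was analyzed in [2] under Mastroeni's Lipschitz-type condition [3]. For strongly pseudomonotone bifunctions, Hieu [4] used vanishing, non-summable stepsizes $\xi_n$. Rehman et al. [5] added an inertial term and studied the strong convergence of

$$\begin{aligned}w_n&=u_n+\theta_n(u_n-u_{n-1}),\\ v_n&=\arg\min_{y\in C}\{\xi_nf(w_n,y)+\tfrac12\|w_n-y\|^2\},\\ u_{n+1}&=\arg\min_{y\in C}\{\xi_nf(v_n,y)+\tfrac12\|w_n-y\|^2\}.\end{aligned}\tag{2}$$

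The attraction of (2) is that it needs no constant of the problem. However, its stopping criterion is the exact equality $w_n=v_n$ [5, Lemma 5], and the experiments in [5] monitor $\|w_n-v_n\|^2$ instead. The usual error estimates [6,7] involve the modulus, which is the very quantity assumed unknown.

In this article, we determine how far this stopping criterion can be improved without using the constants. Call a method *reliable* if, on each problem of the class considered, it stops with an error above $\varepsilon$ with probability at most $\delta\le1/8$. With $\kappa$ and $\Lambda$ as in (3) below, we prove the following.

1. In $\mathbb R^d$, under the hypotheses of [5], a reliable method exists. It stops after $O(\kappa\Lambda+\kappa\log\kappa+|\log c|)$ evaluations, where $c$ is the larger Lipschitz-type constant (Theorem 1).
2. For strongly monotone Lipschitz equations in a separable infinite-dimensional space, no test other than the exact one can stop a reliable method with probability above $\delta$. In $\mathbb R^d$, a deterministic reliable method needs $d+1$ evaluations unless it hits the solution (Theorem 2).
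3. If $\kappa\ge24$ and $d\ge\max\{d_0,(\kappa\Lambda)^{24}\}$, with $d_0$ an absolute constant, then every reliable method needs $\Omega(\kappa\Lambda)$ evaluations on some affine variational inequality (Theorem 3).

When the constants are known, $O(1+\kappa\log_+(R/\varepsilon))$ evaluations suffice in every dimension. In the range of Theorem 3, an unknown modulus therefore adds the term $\kappa\log(d/\delta)$. This term is present even when the starting point is already accurate.

The closest earlier results concern linear algebra. Estimating a norm or an error through random directions goes back to Dixon [8] and Kenney and Laub [9]; see also [10]. We borrow this idea, but replace their linear solves by equilibrium problems on caps of a ball. The use of cuts as certificates is in the spirit of [11]. Shehu [12] showed, for stochastic fixed-point iterations, that the contraction gap cannot be certified from oracle information. Our algorithm certifies the distance without certifying the modulus.

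Lower bounds of order $\kappa\log(1/\varepsilon)$ for deterministic methods are well known [13]. For randomized methods, Simchowitz, El Alaoui and Recht [14] planted a vector in a symmetric Gaussian matrix and proved that eigenvector approximation needs order $\log d/\sqrt{\mathrm{gap}}$ products. Dereziński, Epperly and Meyer [15] proved that solving linear systems with constant success probability needs order $\kappa\log(1/\varepsilon)$ products. Their hard matrices are indefinite, and in the positive definite case their bound is $\sqrt\kappa\log(1/\varepsilon)$.

Symmetric positive definite matrices cannot produce the term $\kappa\log(d/\delta)$, because the Lanczos method tests their modulus with $O(\sqrt\kappa\log(d/\delta))$ products [16]. We follow [14] in planting a vector and comparing likelihoods, but we use an almost skew-symmetric ensemble. A determinant estimate then yields the dependence on dimension, confidence and accuracy at once.

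Section 2 collects definitions and auxiliary facts. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bounds, and Section 5 relates the results to the test problems of [5].

## 2. Background

We write $\log_+t=\max\{0,\log t\}$. For a matrix $A$, the symbols $\|A\|$ and $\|A\|_F$ denote the operator and Frobenius norms. For square $A$, we put $A_s=(A+A^\top)/2$ and $A_a=(A-A^\top)/2$. The orthogonal projection onto a subspace $W$ is $P_W$.

**Definition 1.** A bifunction $f$ is

(i) *strongly pseudomonotone* on $C$ with modulus $\gamma>0$ if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$ for $u,v\in C$;

(ii) of *Lipschitz type* on $C$ with constants $c_1,c_2>0$ if, for $u,v,w\in C$,
$$f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2.$$

For $\mathbb E=\mathbb R^d$ and a bound $R>0$ on the initial error, we put

$$c=\max\{c_1,c_2\},\qquad \kappa=\max\{1,2c/\gamma\},\qquad \Lambda=\log\frac d\delta+\log_+\frac R\varepsilon. \tag{3}$$

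A variational inequality is the case $f(u,v)=\langle G(u),v-u\rangle$. If $G$ is $L$-Lipschitz and $\gamma$-strongly monotone, then one can take $c=L/2$ and $\kappa=L/\gamma$.

**Definition 2.** A *method* receives $C$, a point $u_0\in C$, and $\varepsilon,\delta>0$. It selects points $z$ one at a time, measurably in a random seed and the earlier answers. An *evaluation* at $z$ returns the function $f(z,\cdot)$, or the vector $G(z)$ for a variational inequality. Other computations are not counted. The method may stop and return a point $\hat u$. It is *$(\varepsilon,\delta)$-reliable* on a class of uniquely solvable problems if, for each problem in the class,
$$\Pr\{\text{the method stops and }\|\hat u-u^*\|>\varepsilon\}\le\delta .$$

**Lemma 1** (Fan [17]). *Let $K\subset\mathbb R^d$ be nonempty, and let $K_z\subset\mathbb R^d$ be compact for each $z\in K$. If the convex hull of any $z_1,\dots,z_k\in K$ lies in $\bigcup_iK_{z_i}$, then $\bigcap_{z\in K}K_z\neq\emptyset$.*

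**Lemma 2** (Kirszbraun–Valentine [18]). *A Lipschitz map from a subset of $\mathbb E$ to $\mathbb E$ extends to $\mathbb E$ with the same constant.*

**Lemma 3** ([8,19]). *(i) If $p$ is uniform on the unit sphere of $\mathbb R^d$, $\|e\|=1$ and $0<\alpha\le1$, then $\Pr\{|\langle p,e\rangle|<\alpha\}\le\alpha\sqrt d$.*

*(ii) If $Z\in\mathbb R^{d\times d}$ has independent standard normal entries, then $\Pr\{\|Z\|>3\sqrt d\}\le e^{-d/2}$.*

The last lemma is a form of the coarea formula. Subspaces carry their Lebesgue measures.

**Lemma 4.** *Let $m<d$, and let $\Phi\ge0$ be a Borel function on $\mathbb R^d\times\mathbb R^{d\times m}$. Then*
$$\int_{\mathbb R^d}\|h\|^{-m}\int_{\{Y:Y^\top h=0\}}\Phi\,dY\,dh=\int_{\mathbb R^{d\times m}}\Big[\det(Y^\top Y)^{-1/2}\int_{\ker Y^\top}\Phi\,dh\Big]dY .$$
*If $N\in\mathbb R^{d\times m}$ has orthonormal columns and $J=Y^\top N$ is invertible, then the bracket equals*
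$$|\det J|^{-1}\int_{\ker N^\top}\Phi(z-NJ^{-1}Y^\top z,\,Y)\,dz .$$

**Proof.** First let $\Phi$ be continuous with compact support in $\{h\ne0,\ \operatorname{rank}Y=m\}$. By Fubini's theorem, both sides equal
$$\lim_{s\downarrow0}\,(2s)^{-m}\iint\Phi\,\mathbf 1\{\|Y^\top h\|_\infty\le s\}\,dh\,dY .$$
For fixed $Y$, writing $h=z+Nw$ and integrating first in $w$ gives the second formula. Such functions determine a Radon measure, and the excluded set is null for both sides. □

## 3. Convergence Analysis for an Algorithm with a Reliable Stopping Criterion

In this section $\mathbb E=\mathbb R^d$, and the hypotheses are those of [5].

**Assumption 1.** Problem (1) has a solution $u^*$, and:

- $f_1$. $f(u,u)=0$ on $C$, and $f$ is strongly pseudomonotone on $C$;
- $f_2$. $f$ is of Lipschitz type on $C$;
- $f_3$. $f(u,\cdot)$ is convex and subdifferentiable on $C$ for every $u\in C$.

By $f_1$, the solution is unique. By $f_3$, each $f(u,\cdot)$ is lower semicontinuous on $C$ and has an affine minorant, so all minima below are attained. We use the extragradient method with a standard backtracking rule (cf. [20]).

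**Procedure EG$(K,u,n)$.** Here $K\subset C$ is closed and convex and $u\in K$. Set $\xi=1$ and perform $n$ trials. In each trial, compute
$$v=\arg\min_{y\in K}\{\xi f(u,y)+\tfrac12\|u-y\|^2\},\qquad u^+=\arg\min_{y\in K}\{\xi f(v,y)+\tfrac12\|u-y\|^2\}.$$
Accept the trial if
$$\xi\,[f(u,u^+)-f(u,v)-f(v,u^+)]\le\tfrac14\big(\|u-v\|^2+\|v-u^+\|^2\big).\tag{4}$$
On acceptance, replace $(u,\xi)$ by $(u^+,2\xi)$. Otherwise, halve $\xi$. The *endpoint* is the final $u$. The *witness* is the point $v$ of the last accepted trial, if there is one.

**Algorithm 1** (Extragradient algorithm with a reliable stopping criterion).

**Initialization:** Choose $u_0\in C$, $\varepsilon>0$ and $0<\delta\le1/8$. Set $n=2$.

**Step 1:** Let $\hat u$ be the endpoint of EG$(C,u_0,n)$. Put $\alpha=\delta/(n\sqrt d)$ and $\rho=\alpha\varepsilon/6$.

**Step 2:** Draw $p$ uniformly from the unit sphere, and put
$$K_0=\{y\in C:\|y-\hat u\|\le\rho\},\qquad K_\pm=\{y\in C:\|y-\hat u\|\le\varepsilon,\ \pm\langle p,y-\hat u\rangle\ge2\rho\}.$$

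**Step 3:** A set $K\in\{K_+,K_-\}$ *passes* if it is empty, or if EG$(K,\cdot,n)$, started at the projection of $\hat u$ onto $K$, has a witness $v$ with
$$2\min_{y\in K}f(v,y)>\min_{y\in K_0}f(v,y).\tag{5}$$
If both sets pass, STOP and return $\hat u$. Otherwise, double $n$ and return to Step 1.

We first establish the validity of the stopping criterion.

**Lemma 5.** *If $\|u^*-\hat u\|>\varepsilon$ and $|\langle p,u^*-\hat u\rangle|\ge\alpha\|u^*-\hat u\|$, then one of $K_\pm$ does not pass.*

**Proof.** By symmetry, assume $\langle p,u^*-\hat u\rangle>0$. Put $t=\varepsilon/(2\|u^*-\hat u\|)<1/2$. For any $\bar u\in K_0$, the point $y=(1-t)\bar u+tu^*\in C$ satisfies
$$\|y-\hat u\|\le\rho+\varepsilon/2\le\varepsilon,\qquad\langle p,y-\hat u\rangle\ge\alpha\varepsilon/2-\rho=2\rho .$$
Hence $y\in K_+$, and $K_+$ is not empty.

Suppose that (5) holds for some $v\in K_+$, and let $\bar u$ minimize $f(v,\cdot)$ on $K_0$. Since $f(v,v)=0$, (5) gives $f(v,\bar u)<0$. Also $f(v,u^*)\le0$ by $f_1$. Convexity now gives $f(v,y)\le(1-t)f(v,\bar u)\le\frac12f(v,\bar u)$, which contradicts (5). □

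**Lemma 6.** *Every nonempty closed convex $K\subset C$ contains a point $x_K$ such that $f(z,x_K)\le-\gamma\|z-x_K\|^2$ for all $z\in K$. For $K=C$ one can take $x_K=u^*$.*

**Proof.** The sets $K_z=\{y\in K:f(z,y)\le-\gamma\|z-y\|^2\}$ are compact by $f_3$. If $y=\sum\lambda_iz_i$ is a convex combination of points of $K$, then $0=f(y,y)\le\sum\lambda_if(y,z_i)$. Thus $f(y,z_i)\ge0$ for some $i$, and $y\in K_{z_i}$ by $f_1$. Lemma 1 gives $x_K$. The last claim follows from $f_1$. □

**Lemma 7.** *Put $n_0=|\log_2c|+5$ and $\omega_n=\exp(-(n-n_0)/(16\kappa))$. For $n\ge n_0$, the endpoint of EG$(K,x,n)$ lies within $\omega_n\|x-x_K\|$ of $x_K$, and a witness $v$ exists. If $K$ has diameter at most $2\varepsilon$, then*
$$\min_{y\in K}f(v,y)\ge-64c\varepsilon^2\omega_n .$$

**Proof.** The optimality conditions of the two subproblems (cf. [5, Lemmas 6 and 7]) give, for $y\in K$,
$$\xi f(u,u^+)-\xi f(u,v)\ge\langle u-v,u^+-v\rangle,\qquad \xi f(v,y)-\xi f(v,u^+)\ge\langle u-u^+,y-u^+\rangle .$$
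Add these, use (4), and expand the inner products. Every accepted trial then satisfies
$$2\xi f(v,y)\ge\|u^+-y\|^2-\|u-y\|^2+\tfrac12\|u-v\|^2\qquad(y\in K).\tag{6}$$
Taking $y=x_K$, we obtain
$$\|u^+-x_K\|^2\le\|u-x_K\|^2-\tfrac12\|u-v\|^2-2\gamma\xi\|v-x_K\|^2 .$$
So the distance to $x_K$ never increases. Call an accepted trial *long* if $\xi>1/(8c)$. For a long trial, the Cauchy–Schwarz inequality gives
$$\|u-x_K\|^2\le(2+4c/\gamma)\big(\tfrac12\|u-v\|^2+2\gamma\xi\|v-x_K\|^2\big).$$
Since $2+4c/\gamma\le4\kappa$, a long trial multiplies the distance by at most $e^{-1/(8\kappa)}$.

Let $j$ be the integer with $1/(8c)<2^j\le1/(4c)$, so that $|j|\le n_0-2$. By $f_2$, every trial with $\xi\le2^j$ is accepted. Hence $\xi\ge2^j$ after the first $\max\{j,0\}$ trials. From then on, rejections exceed acceptances by at most $\max\{-j,0\}$. It follows that there are at least $(n-|j|)/2\ge1$ long trials.

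The last accepted trial is therefore long, and at least $(n-n_0)/2$ long trials precede it. In that trial,
$$\|u^+-x_K\|\le\|u-x_K\|\le\omega_n\|x-x_K\|.$$
If $K$ has diameter at most $2\varepsilon$, then $\|u^+-u\|\le4\varepsilon\omega_n$, and (6) yields $f(v,y)\ge-2\varepsilon\|u^+-u\|/\xi\ge-64c\varepsilon^2\omega_n$. □

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-reliable on the class of all problems in $\mathbb R^d$ that satisfy Assumption 1. If $\|u_0-u^*\|\le R$, then for every outcome of its random draws it stops after*
$$O(\kappa\Lambda+\kappa\log\kappa+|\log c|)$$
*evaluations, with an absolute implied constant.*

**Proof.** In each round, $p$ is independent of $\hat u$. By Lemmas 5 and 3(i), the round returns a wrong point with probability at most $\alpha\sqrt d=\delta/n$. Summing over $n=2,4,8,\dots$ proves reliability.

Suppose that
$$n\ge n_0+16\kappa\,(2\Lambda+\log\kappa+2\log n+8).\tag{7}$$
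Since $\rho=\varepsilon\delta/(6n\sqrt d)$, this implies $\omega_nR\le\rho$ and $128c\varepsilon^2\omega_n<\gamma\rho^2$. By Lemma 7, $u^*\in K_0$. The witness $v$ of a nonempty $K_\pm$ thus has $\|v-u^*\|\ge\rho$, and
$$\min_{K_0}f(v,\cdot)\le f(v,u^*)\le-\gamma\rho^2<-128c\varepsilon^2\omega_n\le2\min_{K_\pm}f(v,\cdot).$$
So the algorithm stops in this round.

Because $32\kappa\log n\le n/2+32\kappa\log(64\kappa)$, condition (7) holds for all $n$ above a constant multiple of $\kappa\Lambda+\kappa\log\kappa+|\log c|$. Each round uses at most $6n$ evaluations, and $n$ doubles from round to round. □

**Corollary 1.** *In Algorithm 1, take $\alpha=d^{-1/2}$, let $p$ run through the $d$ coordinate vectors, and stop when all $2d$ sets pass. Under Assumption 1, this deterministic method returns a point within $\varepsilon$ of $u^*$ after $O\big(d\,[\kappa\log(2\kappa d)+\kappa\log_+(R/\varepsilon)+|\log c|]\big)$ evaluations.*

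**Proof.** Some coordinate vector always satisfies the condition on $p$ in Lemma 5. The count is obtained as in Theorem 1. □

## 4. Lower Bounds for Variational Inequality Problems

From now on $f(u,v)=\langle G(u),v-u\rangle$, and a method may evaluate $G$ anywhere in $\mathbb E$. All problems in the classes below satisfy Assumption 1.

### 4.1. Infinite Dimension and Deterministic Methods

Let $C=\mathbb E$, and let $\mathcal M$ be the class of strongly monotone Lipschitz operators on $\mathbb E$. Here the test $w_n=v_n$ in (2) means $G(w_n)=0$. The next theorem shows that in infinite dimension this test cannot be relaxed on any problem of the class.

**Theorem 2.** *Let a method be $(\varepsilon,\delta)$-reliable on $\mathcal M$ with $\delta<1$, and run it on any $G\in\mathcal M$.*

*(i) If $\mathbb E$ is separable and infinite-dimensional, then the probability that it stops without having evaluated $G$ at $u^*$ is at most $\delta$.*

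*(ii) If $\mathbb E=\mathbb R^d$ and the method is deterministic, then it cannot stop after at most $d$ evaluations unless one of them is at $u^*$.*

**Proof.** We use a classical extension argument. Let $K$ be compact, and suppose that
$$\langle G(x),x-u'\rangle>0\quad\text{for all }x\in K.\tag{8}$$
Put $G'=G$ on $K$ and $G'(u')=0$. By compactness, $G'$ is $\gamma'$-strongly monotone and $L'$-Lipschitz on $K\cup\{u'\}$ for some $0<\gamma'<L'$. With $s=\gamma'/L'^2$, the map $I-sG'$ is a strict contraction there. Extending it by Lemma 2 extends $G'$ to a member of $\mathcal M$ with solution $u'$.

(i) Let $\pi$ be the probability in question, and let $\eta>0$. Finite Borel measures on $\mathbb E\setminus\{u^*\}$ are inner regular. So there are a compact $K\not\ni u^*$ and $r>0$ such that, with probability at least $\pi-\eta$, the method evaluates only in $K$, stops, and returns a point within $r$ of $u^*$.

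Let $(e_j)$ be an orthonormal sequence. Then $\langle G(x),e_j\rangle\to0$ uniformly on $K$, while $\langle G(x),x-u^*\rangle$ has a positive lower bound on $K$. Hence (8) holds for $u'=u^*+(r+2\varepsilon)e_j$ with $j$ large. The same seeds give the same runs on $G'$, and their outputs are wrong for $G'$. Therefore $\pi-\eta\le\delta$.

(ii) Let $K\not\ni u^*$ consist of the at most $d$ evaluation points. There is a unit vector $e$ with $\langle G(x),e\rangle\le0$ on $K$: take it orthogonal to all but one of these vectors and choose its sign. Then (8) holds for $u'=u^*+re$ and every $r>0$. For large $r$, the output is wrong for $G'$. □

### 4.2. Randomized Methods in Finite Dimension

In Theorem 2(ii), the second problem depends on the run. Against a randomized method it must be chosen in advance. We therefore hide a null vector in a random matrix.

Let $0<\sigma\le1/2$ and $\tau=1-\sigma^2/50$. With $Z$ as in Lemma 3 and an independent standard normal vector $h\in\mathbb R^d$, define
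$$M=\sigma I+d^{-1/2}\big(\sqrt{1-\tau}\,Z_s+\sqrt{1+\tau}\,Z_a\big),\qquad M^h=\Pi M\Pi,\qquad \Pi=I-\frac{hh^\top}{\|h\|^2}.$$
The law of $M$ is invariant under orthogonal conjugation. Its diagonal entries have mean $\sigma$ and variance $(1-\tau)/d$. For $i<j$, the entries $M_{ij},M_{ji}$ are centered, with variance $1/d$ and correlation $-\tau$. The diagonal entries and these pairs are independent. Moreover,
$$\|Z\|\le3\sqrt d\quad\Longrightarrow\quad M_s\succeq\tfrac\sigma2I\ \text{ and }\ \|M\|\le5.\tag{9}$$

A *strategy* chooses orthonormal vectors $x_1=e_1,x_2,\dots,x_m$ and observes their images $y_1,\dots,y_m$ under an unknown matrix. Each $x_t$ is a Borel function of $y_1,\dots,y_{t-1}$. Write $X=[x_t]$ and $Y=[y_t]$, so that $X$ is a function of $Y$. Let $\mathsf P$ and $\mathsf Q$ be the laws of $Y$ when the matrix is $M$ and $M^h$, respectively.

In Lemmas 8–11 we fix a strategy, put $\ell=\sigma m$, and assume
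$$m\le d^{1/24},\qquad \sigma^{-1}\le d^{1/24},\tag{10}$$
with $d$ larger than an absolute constant. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$ and are uniform in everything else.

We use a standard fact about adaptive linear measurements of a Gaussian vector. Given the past, the next answer has the same law as if the realized queries had been fixed in advance. Consequently, the joint density of the answers is the density for fixed queries, evaluated at the realized queries.

Let $W_t=\operatorname{span}(x_1,\dots,x_t,y_1,\dots,y_{t-1})$. Write the component of $y_t$ orthogonal to $W_t$ as $s_t\nu_t$, where $\|\nu_t\|=1$ and $s_t>0$. This is possible $\mathsf P$-almost surely. The matrix $N=[\nu_t]$ has orthonormal columns, and
$$H=X^\top N$$
is strictly lower triangular with $\|H\|\le1$. Let $W$ be the span of all $x_t$ and $y_t$. Finally, put
$$Y_0=X(\sigma I-\tau H^\top)+N,\qquad \eta=40m/\sqrt d,\qquad \Omega=\{Y:\|Y-Y_0\|_F\le\eta\}.$$

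**Lemma 8.** $\mathsf P(\Omega)\ge0.99$.

**Proof.** Given the past, $y_t$ is Gaussian with mean
$$\bar y_t=\sigma x_t-\tau\sum_{i<t}\langle x_t,y_i\rangle x_i .$$
Its covariance is at most $I/d$, and equals $I/d$ on the orthogonal complement of $x_1,\dots,x_t$. Put $k=\dim W_t\le2t-1$. Then $ds_t^2$ is conditionally chi-squared with $d-k$ degrees of freedom. Hence, given the past,
$$\mathsf E\|y_t-\bar y_t-\nu_t\|^2\le\frac kd+\mathsf E(s_t^2-1)^2\le\frac kd+\frac{2}{d}+\frac{k^2}{d^2}\le\frac{4t}d .$$
So $\hat N=[y_t-\bar y_t]$ satisfies $\mathsf E\|\hat N-N\|_F^2\le4m^2/d$.

Since $\bar y_i\perp x_t$ for $i<t$, we have $Y=X(\sigma I-\tau\hat H^\top)+\hat N$, where $\hat H$ is the strictly lower triangular part of $X^\top\hat N$. Also $\|\hat H-H\|_F\le\|\hat N-N\|_F$. Therefore $\mathsf E\|Y-Y_0\|_F^2\le16m^2/d$, and Markov's inequality applies. □

The matrix $J=Y^\top N$ is lower triangular with diagonal $(s_t)$. A hidden vector compatible with the answers must lie in $\ker Y^\top$. This space is parametrized by
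$$h(z)=z-NFz,\qquad F=J^{-1}Y^\top,\qquad z\in\ker N^\top .$$
Call $h$ *typical* if
$$\|P_Wh\|^2\le d^{1/3}\quad\text{and}\quad\big|\,\|h-P_Wh\|^2-d\,\big|\le d^{7/12}.$$
The next lemma contains the determinant estimate.

**Lemma 9.** *Let $Y\in\Omega$, and let $z$ be standard normal on $\ker N^\top$. Then $\det J=1+o(1)$, and:*

*(i) the distance from $e_1$ to the range of $Y$ is at least $e^{-\ell}/(7m^2)$;*

*(ii) if $\ell\le\frac1{24}\log d$, then $h(z)$ is typical with probability $1-o(1)$;*

*(iii) in all cases, $h(z)$ is typical with probability at least $(1-o(1))\,e^{-\ell}/(4\sqrt e)$.*

**Proof.** We have
$$J=I+\sigma H-\tau H^2+(Y-Y_0)^\top N .$$
Hence $|s_t-1|\le\eta$, and $\det J=1+o(1)$ because $m\eta=o(1)$.

Since $1-\tau<\sigma$, the equation $1/\mu-\tau\mu=\sigma$ has a root $\mu\in(0,1)$. It satisfies $\mu\ge1/(1+\sigma)\ge e^{-\sigma}$, and
$$I+\sigma H-\tau H^2=(I-\tau\mu H)(I+\mu^{-1}H).$$
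Put $D=\mu(I+\mu H)^{-1}(I-\tau\mu H)^{-1}$. As $H^m=0$ and $\|H\|\le1$, we have $\|D\|\le m^2$ and $\det D=\mu^m$. Furthermore,
$$DJ=(\mu I+H)(I+\mu H)^{-1}+D(Y-Y_0)^\top N .$$
The first term has norm at most one, because
$$\|(I+\mu H)x\|^2-\|(\mu I+H)x\|^2=(1-\mu^2)(\|x\|^2-\|Hx\|^2)\ge0 .$$
Since $m^3\eta=o(1)$, the matrix $\Theta=DJ/(1+m^2\eta)$ satisfies
$$\|\Theta\|\le1,\qquad\det\Theta\ge\tfrac12e^{-\ell}.\tag{11}$$
In particular, $\|\Theta^{-1}\|\le2e^\ell$. As $\|Y\|\le3$, we can write $F=\Theta^{-1}F_1$ with $\|F_1\|\le3m^2$. Thus $\|F\|\le6m^2e^\ell$.

(i) The vector $e_1=x_1$ lies in $\ker N^\top$. The vector $h(e_1)$ is orthogonal to the range of $Y$, has inner product $1$ with $e_1$, and has norm at most $7m^2e^\ell$. This proves (i).

For the other parts, let $V=W\cap\ker N^\top$, so that $\dim V\le m$. Write $z=z'+z''$ with independent components $z'\in V$ and $z''\in W^\perp$. Then
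$$h(z)-P_Wh(z)=z'',\qquad\|P_Wh(z)\|^2=\|z'\|^2+\|Fz'\|^2 .$$
By Chebyshev's inequality, the condition on $z''$ holds with probability $1-o(1)$.

(ii) Here $\mathsf E(\|z'\|^2+\|Fz'\|^2)\le37m^5e^{2\ell}\le37d^{7/24}=o(d^{1/3})$. Apply Markov's inequality.

(iii) Restrict $F$ to $V$, and put $\Gamma=I+F^\top F/(9m^5)$ on $V$. By (11), $I\preceq\Theta^{-1}\Theta^{-\top}$. Hence
$$\det\Gamma=\det\Big(I+\frac{FF^\top}{9m^5}\Big)\le\det\Big(I+\frac{\Theta^{-1}\Theta^{-\top}}m\Big)\le\frac{(1+1/m)^m}{(\det\Theta)^2}\le4e^{1+2\ell}.$$
Since $\Gamma\succeq I$, the standard normal density on $V$ is at least $(\det\Gamma)^{-1/2}$ times the density of $\mathcal N(0,\Gamma^{-1})$. Under the latter law, $\langle\Gamma z',z'\rangle\le2m$ with probability at least $1/2$. On that event, $\|z'\|^2+\|Fz'\|^2\le18m^6\le d^{1/3}$. □

Let $p(Y)$ be the density of $\mathsf P$. Put $a=X^\top h/\|h\|$. On the set where $\|a\|<1$, the vectors $\Pi x_t$ are linearly independent. There, the law of the answers of $M^h$ given $h$ has a density $q_h(Y)$ on $\{Y:Y^\top h=0\}$.

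**Lemma 10.** *If $Y\in\Omega$, $Y^\top h=0$ and $h$ is typical, then*
$$\|h\|^m\,\frac{q_h(Y)}{p(Y)}=(2\pi)^{m/2}\exp\Big(\tfrac12\|N^\top h\|^2+o(1)\Big).$$

**Proof.** It suffices to compute both densities for fixed $X$. Put $A=X^\top Y$. The description of the entries of $M$ gives
$$p(Y)=\beta\Big(\frac d{2\pi}\Big)^{m(d-m)/2}\exp\Big(-\frac d2\big[\|Y\|_F^2+\Psi(A)\big]\Big),$$
where
$$\Psi(A)=\frac{\tau\|A_s\|_F^2-2\sigma\operatorname{tr}A}{1-\tau}-\frac{\tau\|A_a\|_F^2}{1+\tau}$$
and the constant $\beta$ depends only on the law of an $m\times m$ principal block of $M$.

On $h^\perp$, the matrix $M^h$ is distributed as a principal block of $M$ of order $d-1$. Put
$$\lambda=(1-\|a\|^2)^{-1},\qquad U=(I-aa^\top)^{-1/2},$$
so that $U^2=I+\lambda aa^\top$ and $\det U=\lambda^{1/2}$. The columns of $\Pi XU$ are orthonormal in $h^\perp$. Their images form $YU$, and $(\Pi XU)^\top YU=UAU$. The change of variables $Y\mapsto YU$ therefore gives
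$$q_h(Y)=\lambda^{(d-1)/2}\beta\Big(\frac d{2\pi}\Big)^{m(d-1-m)/2}\exp\Big(-\frac d2\big[\|YU\|_F^2+\Psi(UAU)\big]\Big).$$
We have
$$\begin{aligned}\|YU\|_F^2&=\|Y\|_F^2+\lambda\|Ya\|^2,\\ \operatorname{tr}(UAU)&=\operatorname{tr}A+\lambda\langle Aa,a\rangle,\\ \|UA_sU\|_F^2&=\|A_s\|_F^2+2\lambda\|A_sa\|^2+\lambda^2\langle Aa,a\rangle^2,\\ \|UA_aU\|_F^2&=\|A_a\|_F^2+2\lambda\|A_aa\|^2.\end{aligned}$$
Consequently,
$$\frac{q_h(Y)}{p(Y)}=\Big(\frac{2\pi}d\Big)^{m/2}\lambda^{(d-1)/2}\exp\Big(-\frac d2\Big[\lambda\chi(Y)+\frac{\tau\lambda^2}{1-\tau}\langle Aa,a\rangle^2\Big]\Big),\tag{12}$$
where
$$\chi(Y)=\|Ya\|^2+\frac{2\tau\|A_sa\|^2-2\sigma\langle Aa,a\rangle}{1-\tau}-\frac{2\tau\|A_aa\|^2}{1+\tau}.$$

Keep $X$ and $a$ fixed and evaluate $\chi$ at $Y_0$, for which $A=\sigma I+H-\tau H^\top$. Put $k=Ha$, $l=H^\top a$ and $s=\langle a,k\rangle=\langle a,l\rangle$. The three terms of $\chi(Y_0)$ are
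$$\begin{gathered}(1+\sigma^2)\|a\|^2+2\sigma(1-\tau)s+\tau^2\|l\|^2-2\tau\langle k,l\rangle,\\ -2\sigma^2\|a\|^2+(4\tau-2)\sigma s+\tfrac{\tau(1-\tau)}2\|k+l\|^2,\\ -\tfrac{\tau(1+\tau)}2\|k-l\|^2 .\end{gathered}$$
Their sum is
$$\chi(Y_0)=\|a\|^2-\|(\sigma I-\tau H)a\|^2.\tag{13}$$

Since $h$ is typical, $\|h\|^2=d(1+O(d^{-5/12}))$ and $\|a\|^2=O(d^{-2/3})$. By (10),
$$\begin{gathered}d\,|\chi(Y)-\chi(Y_0)|=O(d\sigma^{-2}\eta\|a\|^2)=O(d^{-1/24}),\\ d\sigma^{-2}\|a\|^4=O(d^{-1/4}),\qquad(d-1)\log\lambda=d\|a\|^2+o(1).\end{gathered}$$
Inserting these estimates and (13) into (12), we obtain
$$\frac{q_h(Y)}{p(Y)}=\Big(\frac{2\pi}d\Big)^{m/2}\exp\Big(\frac d2\|(\sigma I-\tau H)a\|^2+o(1)\Big).$$

Finally, $Y^\top h=0$ means that
$$(\sigma I-\tau H)X^\top h=-N^\top h-(Y-Y_0)^\top h .$$
The columns of $Y-Y_0$ lie in $W$, so the last term has norm at most $\eta d^{1/6}$. Also $\|N^\top h\|\le d^{1/6}$. Hence $d\|(\sigma I-\tau H)a\|^2=\|N^\top h\|^2+o(1)$. Since $\|h\|^m=d^{m/2}(1+o(1))$, the claim follows. □

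**Lemma 11.** *For every Borel set $S\subset\Omega$,*
$$\mathsf Q(S)\ge\tfrac17e^{-\ell}\,\mathsf P(S).$$
*If $\ell\le\frac1{24}\log d$, then $\mathsf Q(S)\ge0.9\,\mathsf P(S)$.*

**Proof.** Let $\varphi_k$ denote the standard normal density in dimension $k$. Then
$$\mathsf Q(S)\ge\int\varphi_d(h)\int_{\{Y^\top h=0\}}\mathbf 1\{Y\in S,\ h\text{ typical}\}\,q_h(Y)\,dY\,dh .$$
Apply Lemmas 4 and 10, and note that
$$\varphi_d(h(z))\,(2\pi)^{m/2}e^{\|N^\top h(z)\|^2/2}=\varphi_{d-m}(z).$$
As $\det J=1+o(1)$, we get
$$\mathsf Q(S)\ge(1-o(1))\int_Sp(Y)\,\Pr_z\{h(z)\text{ is typical}\}\,dY .$$
Now use Lemma 9(ii) and (iii), together with $4\sqrt e<7$. □

Fix $R,\varepsilon>0$. Let $C\subset\mathbb R^d$ be any closed convex set containing the ball of radius $R+3\varepsilon$ about $u_0=0$, for example $C=\mathbb R^d$. Let $\mathcal A$ be the class of variational inequalities on $C$ with
$$G(u)=Bu-g,\qquad\|B\|\le1,\qquad B_s\succ0 .$$
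Let $\mathcal A(\kappa,R)$ be the subclass with $B_s\succeq\kappa^{-1}I$ and $\|u^*\|\le R$.

**Theorem 3.** *There is an absolute constant $d_0$ with the following property. Let $\kappa\ge24$, $0<\delta\le1/8$ and $d\ge\max\{d_0,(\kappa\Lambda)^{24}\}$. For every randomized method that is $(\varepsilon,\delta)$-reliable on $\mathcal A$, there is a problem in $\mathcal A(\kappa,R)$ on which, with probability at least $1/2$, the method does not stop within*
$$\frac{\kappa}{400}\Big(\log\frac d\delta+\log_+\frac R\varepsilon\Big)$$
*evaluations.*

**Proof.** Suppose not, and put
$$n=\lfloor\kappa\Lambda/400\rfloor,\qquad m=n+2,\qquad\sigma=12/\kappa,\qquad b=\tfrac12\sigma Re_1 .$$
Then (10) holds, and $\ell=\sigma m\le0.03\Lambda+1$. On every problem in $\mathcal A(\kappa,R)$, the method stops within $n$ evaluations with a correct output with probability at least $1/2-\delta\ge3/8$.

For $t\in[0,1]$, consider
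$$G_t(u)=\tfrac16\big((M+tI)u-b\big),\qquad G_t^h(u)=\tfrac16\big((M^h+tI)u-b\big).$$
Suppose that $\|Z\|\le3\sqrt d$. By (9), $G_t\in\mathcal A(\kappa,R)$, and its solution is its zero. Moreover, $G_t^h\in\mathcal A$ when $t>0$.

For fixed $t$ and a fixed seed, a strategy with $m$ products simulates the first $n$ evaluations. It orthonormalizes $e_1$, the evaluation points and the output, inserting further orthonormal vectors when necessary. The same strategy serves for $G_t$ and $G_t^h$. Below, probabilities include the seed, and Lemmas 8 and 11 are applied for each seed.

By Lemmas 3(ii) and 8, the following event has probability at least $\frac38(1-e^{-d/2})-0.01\ge\frac13$:
$$\|Z\|\le3\sqrt d,\quad Y\in\Omega,\quad\text{the method stops correctly on }G_t\text{ within }n\text{ evaluations}.\tag{14}$$

*Dimension and confidence.* Choose $t\in(0,1]$ so small that
$$\Pr\{|\langle b,h\rangle|\le t(R+2\varepsilon)\|h\|\}\le\delta/2 .$$
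The zero $u$ of $G_t^h$ satisfies $t\langle u,h\rangle=\langle b,h\rangle$. Thus, outside an event of probability at most $\delta/2+e^{-d/2}\le\delta$, the operator $G^h_t$ belongs to $\mathcal A$ and its zero has norm above $R+2\varepsilon$. Its solution on $C$ then also has norm above $R+2\varepsilon$, since a solution interior to $C$ is a zero.

Let $S$ be the event that $Y\in\Omega$ and the method stops within $n$ evaluations with $\|\hat u\|\le R+\varepsilon$. By (14), $\mathsf P(S)\ge1/3$. Reliability gives $\mathsf Q(S)\le2\delta\le1/4$. Since $0.9/3>1/4$, Lemma 11 forces
$$\log d<24\ell,\qquad\log(1/\delta)\le\ell+\log42.\tag{15}$$

*Accuracy.* Now take $t=0$. On the event (14), $M\hat u$ lies in the range of $Y$, and $\|M\hat u-b\|\le5\varepsilon$. Lemma 9(i) gives $5\varepsilon\ge\sigma Re^{-\ell}/(14m^2)$. By (10), it follows that $R/\varepsilon\le70d^{1/8}e^\ell$. With (15), this yields
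$$\log_+(R/\varepsilon)\le4\ell+\log70.\tag{16}$$

Adding the inequalities in (15) and (16), we obtain $\Lambda\le29\ell+8\le0.87\Lambda+37$. This is false for large $d$, because $\Lambda\ge\log d$. □

**Corollary 2.** *In the range of Theorem 3, consider methods that are $(\varepsilon,\delta)$-reliable on $\mathcal A$. Their least worst-case expected number of evaluations on $\mathcal A(\kappa,R)$, with a run that never stops counted as infinite, is*
$$\Theta\Big(\kappa\log\frac d\delta+\kappa\log_+\frac R\varepsilon\Big).$$
*The same holds if reliability is required on all problems satisfying Assumption 1.*

**Proof.** The lower bound is Theorem 3. For the upper bound, apply Theorem 1 with $c=1/2$, and note that $\log\kappa\le\log d\le\Lambda$. □

**Remark 1.**

(i) The method in Theorem 3 may be designed for the given $\kappa$ and $R$. It only has to remain reliable when the modulus is smaller than expected. If reliability is required on $\mathcal A(\kappa,R)$ alone, Lemma 7 gives a deterministic method with $O(1+\kappa\log_+(R/\varepsilon))$ evaluations.

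(ii) Some lower bound on $d$ is necessary, since $d+1$ evaluations determine an affine operator. We have not optimized the exponent $24$ or the constants, and we do not determine the complexity for smaller $d$.

## 5. Examples

We report no numerical experiments, but the results apply directly to the computational setting of [5].

### 5.1. Example 1

The Nash–Cournot bifunction in [5, Section 5.1] is $f(u,v)=\langle Pu+Qv+q,v-u\rangle$, with symmetric matrices $Q\succeq0$ and $P-Q\succ0$. Here $c=\|P-Q\|/2$ and $\gamma=\lambda_{\min}(P-Q)$. Theorem 1 therefore applies with $\kappa$ equal to the condition number of $P-Q$, although Algorithm 1 is given neither $c$ nor $\gamma$.

### 5.2. Example 2

The operators in [5, Section 5.2] are linear, with a positive semidefinite part and a skew-symmetric part, and the feasible set is a polyhedron. The hard problems of Theorem 3 have this form with an added constant vector. The theorem covers every polyhedron that contains the required ball. Hence, in its range, no rule built from $D_n=\|w_n-v_n\|^2$ or from other observed quantities can be reliable on $\mathcal A$ and avoid the cost $\kappa\log(d/\delta)$. This holds for every choice of stepsizes and inertial factors.

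## 6. Conclusions

The iteration of [5] runs without the constants of the problem, but stopping reliably without them has a cost that depends on the dimension. For strongly monotone Lipschitz equations in a separable infinite-dimensional space, its exact stopping test cannot be relaxed beyond the allowed failure probability. In $\mathbb R^d$, random directions give a reliable test under Assumption 1. For $\kappa\ge24$, $\delta\le1/8$ and large $d\ge(\kappa\Lambda)^{24}$, the resulting $O(\kappa\Lambda)$ evaluations are optimal up to an absolute factor, already for affine variational inequalities.
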